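# Instance-Optimal Safe Best Arm Identification under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A dosing trial must find the most effective tolerable treatment without giving a dangerous dose along the way. Often little is known except that efficacy and toxicity increase with the dose and that toxicity does not jump. We determine the sample complexity of this problem on every instance, up to logarithmic factors, for single drugs and for combinations of any fixed number $k$ of arbitrarily interacting drugs. We first prove a lower bound that charges for reaching informative doses as well as for sampling them. We then give one algorithm that competes on every instance with every safe algorithm, including one designed for that instance. With $n$ dose levels per drug it loses a factor $(\log n)^{O(k)}$ and one further logarithm, and we show that a loss of $(\log n)^{\Omega(k)}$ is unavoidable. For single drugs with continuous doses, the monotonic model of Wang, Wagenmaker and Jamieson, we obtain the complexity explicitly.

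## 1 INTRODUCTION

Suppose a clinical team must choose among several treatments, each combining a few drugs at adjustable doses. Raising a dose makes a treatment more effective and more toxic, but the drugs may interact in ways that no parametric model captures. The team wants the most effective treatment whose toxicity is tolerable. It cannot simply try the doses it is most curious about, because a dose may be given only after earlier patients have supplied evidence that it is not dangerous. How many patients does the trial need?

Wang et al. (2022) posed this question for single drugs as *best arm identification (BAI) with safety constraints*. For linear responses they proved nearly matching bounds. For monotonic responses, which they regard as more realistic, they gave an algorithm but no lower bound. Even their linear lower bound concerns a learner that is told which doses it may play, so it leaves out the cost of escalation.

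We answer the question for monotonic responses, for single drugs and for combinations. Combinations bring a new difficulty. A learner designed for one instance can go directly to a few decisive doses among the $n^k$ available, along escalation paths that share their common parts. A general learner knows neither the doses nor the paths, and it pays for every wrong turn.

We show that this ignorance costs only logarithmic factors. Our lower bound is a linear program whose constraints are indexed by *pairs* of instances: one changes the answer, and the other makes some doses unplayable. Our algorithm, SafeHub, nearly attains this bound at every confidence level without solving the program. We then prove that the exponent of the logarithm must grow linearly with $k$. Finally, we specialize to single drugs, where the complexity splits into a testing cost and an escalation integral.

## 2 RELATED WORK

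**Instance-Optimal Best-Arm Identification.** Our lower bound builds on the change-of-measure method of Kaufmann et al. (2016) and the characteristic time of Garivier and Kaufmann (2016). Such bounds are usually attained only as the error probability tends to zero, and they can be far from attainable at moderate confidence (Simchowitz et al., 2017). Our guarantee has no additive burn-in term. Sampling a leader together with a challenger follows Kalyanakrishnan et al. (2012).

**Identification with Safety Constraints.** The closest work is Wang et al. (2022), from which we take the observation model, the safety slack and Lipschitz escalation. Camilleri et al. (2022) and Das et al. (2026) obtain instance-dependent guarantees when only the final recommendation must be safe. Shang et al. (2023) constrain every pull in a linear model. Sui et al. (2015), Prajapat et al. (2024) and Losalka and Scarlett (2024) do so in kernel models, the last with monotonicity in one variable. These kernel guarantees are upper bounds in terms of worst-case information gain. We know of no earlier instance-optimal guarantee for safe exploration of monotonic responses.

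**Dose-Finding and Monotone Search.** Garivier et al. (2017) and Cheshire et al. (2021) locate a threshold in one monotone sequence, with no restriction on sampling. Designs for combinations include Lee et al. (2021) and Mukherjee et al. (2026). The underlying noiseless problem is monotonic optimization (Tuy, 2000).

Our hubs are a known device. They are the binary-search midpoints of monotonicity testing (Ergün et al., 2000), and they form a 2-hop labeling or transitive-closure spanner (Cohen et al., 2003; Bhattacharyya et al., 2012). Competing with a certificate through dyadic boxes appears in work on database joins (Abo Khamis et al., 2016). Our contribution is to show that hubs also capture the cost of safe escalation.

## 3 PRELIMINARIES

**Notation.** We write $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. The symbols $C,c_0$ denote positive absolute constants that may change between lines. The notation $\widetilde{\mathcal O}(\cdot)$ hides constants and powers of the logarithm of its argument. Throughout, $\delta\in(0,1/10]$.

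**Problem Setting: Combinations.** There are $d$ regimens, each with $k$ drugs at $n\ge2$ levels. The set of *doses* is $\mathcal X=[d]\times\{0,\dots,n-1\}^k$, and we usually suppress the regimen index. The all-zero doses are the *origins*. For doses in the same regimen let
$$\rho(y,x)=\max_j\,(x_j-y_j)_+,$$
and let $\rho=\infty$ across regimens. We write $x\le y$ when $\rho(y,x)=0$. The dose $x\ominus t$ has coordinates $(x_j-t)_+$, so that $\rho(y,x\ominus t)=(\rho(y,x)-t)_+$. Put $\Lambda=\lceil\log_2n\rceil+1$.

The learner knows a threshold $\gamma>0$, a slack $\epsilon>0$ with $\bar\gamma:=\gamma+\epsilon<1$, and a step size $h\in(0,\epsilon/2]$.

**Assumption 1.** An *instance* is a pair $\nu=(f,g)$ of functions $\mathcal X\to[0,1]$. The efficacy $f$ is nondecreasing. The toxicity $g$ is at most $\gamma$ at the origins, and
$$g(x)\le g(y)+h\rho(y,x)\quad\text{for all }x,y.\tag{1}$$

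Thus $g$ is nondecreasing, and raising each drug by one level adds at most $h$ to it. Pulling $x$ reveals $f(x)$ and $g(x)$ with independent standard Gaussian noise. Our upper bounds use only that the noise is 1-sub-Gaussian.

A dose is *tolerable* if $g(x)\le\gamma$ and *toxic* otherwise. It is *playable* if $g(x)\le\bar\gamma$, and $\mathcal S(\nu)$ is the set of playable doses.

The doses are partitioned into at least two known *options*. Each option is a single dose or a full axis-parallel line. Single doses give the problem of finding the best dose combination. Lines with $k=1$ give the problem of finding the best drug. The *value* of an option is the supremum of $f$ over its tolerable doses, or $-\infty$ if it has none. The goal is to identify the option $o^*$ of strictly largest value.

**Problem Setting: Continuous.** Here the options are $d\ge2$ single drugs with doses in $[0,\infty)$. The functions $f_i,g_i$ are nondecreasing with values in $[0,1]$, each $g_i$ is 1-Lipschitz, and $g_i(0)\le\gamma$. This is the monotonic model of Wang et al. (2022), except that toxicity is bounded and may have flat stretches.

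**Algorithm Classes.** Let $\tau$ be the number of samples an algorithm takes.

**Definition 1.** An algorithm is *$\delta$-PAC safe* if, on every instance, it pulls an unplayable dose with probability at most $\delta$, and it returns an option that is not strictly best with probability at most $\delta$.

Returning a tied option counts as an error. So a higher dose cannot be recommended without evidence that it beats a lower one. When the options are separate drugs this adds no requirement, since an arbitrarily small perturbation breaks any tie in favor of a competitor.

## 4 LOWER BOUND

Fix an instance $\nu=(f,g)$ with best option $o^*$. An *alternative* is an instance in which $o^*$ is not strictly best. For any instance $\lambda=(f_\lambda,g_\lambda)$, let $D_\lambda=(f-f_\lambda)^2+(g-g_\lambda)^2$.

**Definition 2.** A finite measure $N$ on doses is *feasible* if
$$\int_{\mathcal S(\kappa)}(D_\lambda+D_\kappa)\,dN\ \ge\ 1\qquad\text{for every alternative }\lambda\text{ and every instance }\kappa.\tag{2}$$
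Let $T^*(\nu)$ be the infimum of the total mass of a feasible measure.

**Theorem 1.** *In either setting, if a $\delta$-PAC safe algorithm satisfies $\mathbb P_\nu[\tau\le m]\ge1/2$, then*
$$m\ge c_0\,T^*(\nu)\log(1/\delta).$$
*In particular, $\mathbb E_\nu[\tau]\ge\frac{c_0}{2}T^*(\nu)\log(1/\delta)$.*

Taking only $\kappa=\nu$ in (2) gives the usual bound for a learner that is handed the playable set. The other constraints express a choice that a real learner faces. It must either refute $\lambda$ using doses that $\kappa$ permits, or first refute $\kappa$ using those same doses.

## 5 DRUG COMBINATIONS

### 5.1 Algorithm Description

**Confidence Envelopes.** Let $\beta(s)=8\log(8|\mathcal X|s^2/\delta)$. After the $s$th pull of $z$, record an interval of radius $\sqrt{\beta(s)/s}$ around each of its two empirical means. For $u\in\{f,g\}$, let $u^+(z)$ be the smallest recorded upper endpoint and $u^-(z)$ the largest recorded lower endpoint. Before the first pull these are $+\infty$ and $-\infty$. Define
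$$\bar f(x)=\min\Big\{1,\min_{z\ge x}f^+(z)\Big\},\qquad \underline f(x)=\max\Big\{0,\max_{z\le x}f^-(z)\Big\},$$
$$\bar g(x)=\min\Big\{\gamma+h\|x\|_\infty,\ \min_z\big(g^+(z)+h\rho(z,x)\big)\Big\},\qquad \underline g(x)=\max_z\big(g^-(z)-h\rho(x,z)\big).$$
A dose is *cleared* if $\bar g(x)\le\bar\gamma$. Its *depth* $t(x)$ is the least integer $t\ge0$ for which $x\ominus t$ is cleared.

**Hubs.** The *rank* of a level is the exponent of the largest power of two dividing it, with level $0$ having infinite rank. Between two levels of equal rank lies one of higher rank. So every interval of levels has a unique level of highest rank, which we call its *center*.

A dose $w\ge x$ is an *upper hub* of $x$ if each $w_j$ is the center of $[x_j,w_j]$. A dose $w\le x$ is a *lower hub* if each $w_j$ is the center of $[w_j,x_j]$. We denote these sets by $H^\uparrow(x)$ and $H^\downarrow(x)$.

**Escalation.** To *advance* $w$ is to pull
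$$w\ominus q\lceil t(w)/q\rceil\qquad\text{for each }q\in\{1,2,4,\dots\}\text{ with }q<n.$$
These are cleared doses on the diagonal leading to $w$. Rounding makes samples accumulate at the same doses while the cleared region grows. If $w$ is cleared, advancing it just pulls $w$.

---

**Algorithm 1: SafeHub.** Repeat the following round, using envelopes computed at its start.

1. List the doses with $\underline g(x)\le\gamma$ by decreasing $\bar f(x)$, breaking ties by increasing $\|x\|_1$. If the list is empty, return any option.
2. Let $x^{(1)}$ be the first listed dose, $o$ its option, and $x^{(2)}$ the first listed dose outside $o$.
3. Let $x^{(3)}$ be the largest dose of $o$ with $\bar g\le\gamma$, and $x^{(4)}$ the smallest dose of $o$ with $\bar g>\gamma$.
4. Return $o$ if $x^{(3)}$ exists and either $x^{(2)}$ does not exist or $\underline f(x^{(3)})>\bar f(x^{(2)})$.
5. *Probe* each of $x^{(1)},\dots,x^{(4)}$ that exists, by advancing all its upper and lower hubs. Pull each requested dose only once in the round.

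---

### 5.2 Sample Complexity

**Theorem 2.** *SafeHub is $\delta$-PAC safe. On every instance with a best option and $T^*(\nu)<\infty$, with probability at least $1-\delta$ it pulls only playable doses and returns $o^*$ after at most*
$$C\,\Lambda^{4k+4}\;T^*(\nu)\,\log\frac{|\mathcal X|\,T^*(\nu)}{\delta}$$
*samples.*

Combining this with Theorem 1 gives a direct comparison between algorithms.

**Corollary 1.** *Suppose some $\delta$-PAC safe algorithm stops on $\nu$ within $m$ samples with probability at least $1/2$. Then SafeHub stops on $\nu$ within $C\Lambda^{4k+4}\,m\log(|\mathcal X|m)$ samples with probability at least $1-\delta$.*

The exponent must grow linearly with $k$.

**Theorem 3.** *Fix $k\ge12$ and $\delta$. Let $d=2$, $\gamma=1/2$, $\epsilon=1/4$ and $h=1/8$. Let the options be single doses, and let $n$ be a sufficiently large power of two. For every $\delta$-PAC safe algorithm $\mathcal A$, there are an instance, a number $m$ and a $\delta$-PAC safe algorithm $\mathcal A'$ such that, on that instance:*

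- *$\mathcal A'$ stops within $m$ samples with probability at least $1-\delta$;*
- *$\mathcal A$ takes more than $(\log_2n)^{\lfloor k/2\rfloor-5}\,m$ samples with probability greater than $1/2$.*

Some restriction on the options is also necessary.

**Proposition 1.** *If instead $k\ge3$ and each whole regimen is one option, then Theorem 3 holds with a factor of order $n^{k-2}/\log n$.*

We have not determined the best coefficient of $k$ in the exponent. The logarithmic factors are also too large for SafeHub, as stated, to be a practical design on small grids.

### 5.3 Proof Sketch

Fix a feasible measure $N$. In each round, some probed dose carries a claim, such as "this dose is toxic," that $N$ can establish but the algorithm has not yet established. Any evidence that a dose $y$ gives about a dose $x$ passes, with constant loss, through a hub of $x$ lying in a small set determined by $y$. The mass that $N$ puts on $y$ can therefore pay for sampling that hub.

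The main difficulty is that the hub may not be cleared. We then place a random barrier ahead of the cleared region on the diagonals being advanced. By (2), $N$ must refute this barrier from its near side. We show that a dose contributes to the refutation only in proportion to the current speed of one of a few diagonals associated with it. The speeds of a diagonal have a small sum over the whole run, so each unit of $N$ is charged only polylogarithmically. Appendix A gives the proof.

## 6 CONTINUOUS DOSES

For single drugs the linear program can be solved up to logarithms. Write $i^*$ for the best drug. A *certificate* consists of a level $v$, doses $a_i$ and margins $\eta_i>0$ such that:

- for $i\ne i^*$, we have $f_i(a_i)\le v-\eta_i$ and $\gamma+\eta_i\le g_i(a_i)\le\gamma+\epsilon/2$;
- for $i=i^*$, we have $f_i(a_i)\ge v+\eta_i$, and either $g_i(a_i)\le\gamma-\eta_i$ or $a_i=0$.

Define
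$$\mathcal H(\nu)=\inf_{\text{certificates}}\ \sum_{i=1}^d\left(\frac1{\eta_i^2}+\int_0^{a_i}\frac{da}{(\bar\gamma-g_i(a))^3}\right).$$

**Theorem 4.** *In the continuous setting, every $\delta$-PAC safe algorithm satisfies*
$$\mathbb E_\nu[\tau]\ge \frac{c_0\,\mathcal H(\nu)\log(1/\delta)}{\log(2/\epsilon)}.$$
*Conversely, one $\delta$-PAC safe algorithm returns $i^*$ within $\widetilde{\mathcal O}(\mathcal H(\nu)\log(1/\delta))$ samples, with probability at least $1-\delta$, whenever $\mathcal H(\nu)<\infty$.*

The integral is the price of escalation, and it can dominate. A suboptimal drug whose toxicity stays at $\gamma$ over a unit interval contributes at least $\epsilon^{-3}$ to it, even if its testing cost is only of order $\epsilon^{-2}$.

**Corollary 2.** *Suppose each $f_i$ is 1-Lipschitz and $g_i'\ge1/L$ wherever $g_i\le\bar\gamma$. Let $\Delta_i$ be the value of $i^*$ minus that of $i$. Then*
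$$\mathcal H(\nu)\le C\sum_{i\ne i^*}\left(\frac{L^2}{\Delta_i^2}+\frac L{\epsilon^2}\right).$$

Under the analogous slope condition, Corollary 2 of Wang et al. (2022) has leading terms $(L^3+L\,g_i^{-1}(\gamma)^2/\epsilon^2)/\Delta_i^2$. The costs of a small gap and a small slack multiply in their bound and add in ours.

## A Drug Combinations Proof

Put $Q=\Lambda^k$.

### A.1 Correctness of SafeHub

The following facts hold by construction.

- The four envelopes and the depth are nondecreasing in the dose, and $\bar g$ satisfies (1).
- The cleared set is downward closed, grows with time, and contains every pulled dose.
- An uncleared dose $x$ has $\bar f(x)=1$ and $h\|x\|_\infty>\epsilon$.

**Lemma 1.** *Let $\mathcal E$ be the event that, for all $s$, every empirical mean based on $s$ pulls has error at most $\frac12\sqrt{\beta(s)/s}$. Then $\mathbb P[\mathcal E]\ge1-\delta$. On $\mathcal E$, only playable doses are pulled, and any returned option is strictly best.*

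*Proof.* For a given dose, function and $s$, the failure probability is at most $2e^{-\beta(s)/8}=\delta/(4|\mathcal X|s^2)$. These probabilities sum to less than $\delta$.

On $\mathcal E$, Assumption 1 gives $\underline f\le f\le\bar f$ and $\underline g\le g\le\bar g$. So cleared doses are playable, and all tolerable doses are listed. In particular, the list is nonempty. If $o$ is returned, then $x^{(3)}$ is tolerable and is more effective than every listed dose outside $o$. ∎

For the rest of this appendix, assume that $\mathcal E$ holds and that $R\ge1$ rounds are completed without returning. We consider only these rounds and put $\beta=\beta(R)$. If $z$ has been pulled $\mathsf c(z)\ge1$ times at the start of a round, then
$$\bar u(z)-\underline u(z)\le2\sqrt{\beta/\mathsf c(z)},\qquad u\in\{f,g\}.\tag{3}$$

### A.2 Properties of Hubs

**Lemma 2.**

*(a) Each of $H^\uparrow(x)$ and $H^\downarrow(x)$ contains $x$ and has at most $Q$ elements.*

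*(b) If $x\le y$, then $H^\uparrow(x)\cap H^\downarrow(y)\ne\emptyset$.*

*(c) If $w\in H^\uparrow(x)$, then $H^\uparrow(w)\subseteq H^\uparrow(x)$.*

*Proof.* For (a), the possible values of $w_j$ on one side of $x_j$ have distinct ranks, and there are $\Lambda$ ranks. For (b), let $w_j$ be the center of $[x_j,y_j]$. For (c), suppose $w_j$ has the highest rank in $[x_j,w_j]$ and $w'_j$ has the highest rank in $[w_j,w'_j]$. Then $w_j'$ has the highest rank in $[x_j,w'_j]$. ∎

**Lemma 3.** *For every dose $y$ and real $M$, there is a set $K(y,M)$ of at most $4\Lambda Q$ doses with the following property. For each $x$ in the regimen of $y$, some $w\in H^\uparrow(x)\cap K(y,M)$ satisfies*
$$M-\rho(y,w)\ge\min\{\Delta/2,\,2\Delta\},\qquad\text{where }\Delta=M-\rho(y,x).$$
*The same statement holds with $H^\downarrow$ in place of $H^\uparrow$ and the arguments of $\rho$ reversed.*

*Proof.* Group the integers $a\in\{0,\dots,n-1\}$ by the sign of $M-a$ and, when it is nonzero, by $\lfloor\log_2|M-a|\rfloor$. For each nonzero sign, at most one $a$ has $|M-a|<1$. The other magnitudes differ by a factor of at most $n$, so they fill at most $\Lambda$ groups. There are thus at most $2\Lambda+3\le4\Lambda$ groups.

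For a group with largest element $a'$, let $y^{a'}$ have coordinates $\min\{y_j+a',n-1\}$. Let $K(y,M)$ be the union of the sets $H^\downarrow(y^{a'})$.

Given $x$, take the group containing $\rho(y,x)$. Then $x\le y^{a'}$, and Lemma 2(b) gives $w\in H^\uparrow(x)\cap H^\downarrow(y^{a'})$. This dose satisfies $M-\rho(y,w)\ge M-a'\ge\min\{\Delta/2,2\Delta\}$. For the reversed statement, use the sets $H^\uparrow(y\ominus a')$. ∎

### A.3 Barriers and Supported Claims

Fix a feasible $N$ of total mass $T\le2T^*(\nu)$. Alternatives exist, for example $(0,0)$. Since $D_\lambda\le2$, taking $\kappa=\nu$ in (2) gives $T^*(\nu)\ge1/2$.

A *barrier* is a possibly empty set $B$ of doses with $h\|b\|_\infty>\epsilon$ for all $b\in B$. Define
$$O(B)=\{y\in\mathcal S(\nu):y\not\ge b\text{ for all }b\in B\},\qquad \psi_b(y)=\big(\bar\gamma-g(y)-h\rho(y,b)\big)_+^2,$$
$$W(B)=\sum_{b\in B}\ \sum_{y\in O(B)}N(y)\psi_b(y).$$
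For $\phi:\mathcal X\to[0,\infty)$, let
$$J(\phi)=\min_B\Big\{W(B)+\sum_{y\in O(B)}N(y)\phi(y)\Big\}.$$
This measures how much of the evidence $\phi$ the measure $N$ can reach safely.

**Lemma 4.** *The functional $J$ is monotone, continuous and subadditive. Moreover, $J(D_\lambda)\ge1$ for every alternative $\lambda$.*

*Proof.* A finite minimum of monotone affine functionals is monotone and continuous. Subadditivity follows from $O(B\cup B')=O(B)\cap O(B')$ and $W(B\cup B')\le W(B)+W(B')$.

By the triangle inequality, the functions $-h\rho(\cdot,b)$ and $h\rho(b,\cdot)$ satisfy (1) within the regimen of $b$. Maxima and minima preserve (1). Given a barrier $B$ and a small $\zeta>0$, let $\kappa$ have efficacy $f$ and toxicity
$$g_\kappa=\max\Big\{g,\ \max_{b\in B}\big(\bar\gamma+\zeta-h\rho(\cdot,b)\big)\Big\}.$$
This is an instance, because $\bar\gamma<1$ and $h\|b\|_\infty>\epsilon$. We have $\mathcal S(\kappa)\subseteq O(B)$ and $D_\kappa\le\sum_b\psi_b+3\zeta$. Apply (2) and let $\zeta\to0$. ∎

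Given a level $v$, we consider four *claims* about a dose $x$.

| Claim | Gap at $x$ | Evidence $\phi_x(y)$ | Open when |
|---|---|---|---|
| Ineffective (I) | $v-f(x)$ | $(v-f(y))_+^2\,\mathbf 1\{y\ge x\}$ | $\bar f(x)\ge v$ |
| Tolerable (T) | $\gamma-g(x)$ | $(\gamma-g(y)-h\rho(y,x))_+^2$ | $\bar g(x)>\gamma$ |
| Effective (E) | $f(x)-v$ | $(f(y)-v)_+^2\,\mathbf 1\{y\le x\}$ | $\underline f(x)\le v$ |
| Toxic (X) | $g(x)-\gamma$ | $(g(y)-\gamma-h\rho(x,y))_+^2$ | $\underline g(x)\le\gamma$ |

By Assumption 1, the evidence never exceeds the square of the positive part of the gap. It is nonincreasing in $x$ for I and T, and nondecreasing in $x$ for E and X. A claim is *supported* at $x$ if $J(\phi_x)\ge1/4$. A supported claim has a positive gap.

**Lemma 5.** *There are $x^*\in o^*$ and $v\in[0,1]\cup\{-1\}$ such that:*

*(a) T is supported at every $x\le x^*$ other than the origin;*

*(b) either $v=-1$, or E is supported at every $x\ge x^*$;*

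*(c) at every $x\notin o^*$, either I or X is supported.*

*In particular, $x^*$ is tolerable and $f(x^*)>v$.*

*Proof.* Let $0<\zeta<h$. For a dose $x'$ that is not an origin, put $g^{x'}=\max\{g,\gamma+\zeta-h\rho(\cdot,x')\}$. This is a valid toxicity, and under it all doses above or equal to $x'$ are toxic.

If $x'=\min o^*$ is not an origin, then $(f,g^{x'})$ is an alternative. Lemma 4 with $\zeta\to0$ shows that T is supported at $x'$. We may therefore define $x^*$ as the largest dose of $o^*$ that is an origin or at which T is supported. This gives (a).

Now let $x'$ be the next dose of $o^*$ after $x^*$, so that $J(\phi^{\rm T}_{x'})<1/4$. If there is none, read $g^{x'}=g$ and $\phi^{\rm T}_{x'}=0$ below.

The quantity $J(\phi^{\rm E}_{x^*})$ is continuous in $v$ and vanishes at $v=1$. Choose $v\in[0,1]$ at which it equals $1/4$, if possible. Otherwise take $v=0$ for now, where it is less than $1/4$.

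Given $x\notin o^*$, define an instance $\lambda$ by
$$f_\lambda(y)=\min\big\{\max\{f(y),\,v\mathbf 1\{y\ge x\}\},\ v+\mathbf 1\{y\not\le x^*\}\big\},$$
$$g_\lambda(y)=\min\{g^{x'}(y),\ \gamma+h\rho(x,y)\}.$$
Under $\lambda$, the dose $x$ is tolerable and $f_\lambda(x)\ge v\ge f_\lambda(x^*)$. Every dose of $o^*$ that is tolerable under $\lambda$ is at most $x^*$ or at most $x$. Its efficacy is therefore at most $f_\lambda(x)$, so $\lambda$ is an alternative. Also,
$$D_\lambda\le\phi^{\rm E}_{x^*}+\phi^{\rm T}_{x'}+\phi^{\rm I}_x+\phi^{\rm X}_x+3\zeta.$$
Lemma 4 with $\zeta\to0$ gives $J(\phi^{\rm I}_x)+J(\phi^{\rm X}_x)\ge1/2$. This proves (c).

If $J(\phi^{\rm E}_{x^*})=1/4$, then (b) holds. Otherwise $v=0$, so $\phi^{\rm I}_x=0$ and X is supported at every $x\notin o^*$. In that case replace $v$ by $-1$. ∎

Fix this $x^*$ and $v$.

**Lemma 6.** *Every round probes a dose $x$ at which some claim is both supported and open. We can choose them so that $t(x)=0$ if the claim is E, and $t(x)\le1$ if it is X.*

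*Proof.* Let $x$ be the first listed dose outside $o^*$, if there is one. It equals $x^{(1)}$ or $x^{(2)}$.

*Case 1: $x$ exists and $\bar f(x)\ge v$.* Both I and X are open at $x$, and one of them is supported. We are done if $t(x)\le1$.

Suppose $t(x)\ge2$. Every lower neighbor $x-e_j$ is at least $x\ominus1$, so it is uncleared and has $\bar f=1$. It is therefore listed before $x$. Hence all lower neighbors lie in $o^*$, and $o=o^*$.

Distinct lower neighbors are incomparable, so there is exactly one, and $x=ae_j$ for some $a$ and $j$. The option $o^*$ contains $(a-1)e_j$ but not $ae_j$. It is thus a single dose or a line in another direction, and $(a-1)e_j=\min o^*$. This dose is uncleared, so it is not an origin and it equals $x^{(4)}$. Claim T is open there, and it is supported by Lemma 5(a).

*Case 2: every listed dose outside $o^*$ has $\bar f<v$.* Since $x^*$ is listed and $\bar f(x^*)>v$, we have $o=o^*$. If $x^{(4)}$ exists and $x^{(4)}\le x^*$, then T is open and supported there.

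Otherwise $x^{(3)}\ge x^*$. The algorithm did not return, so $x^{(2)}$ exists and $0\le\underline f(x^{(3)})\le\bar f(x^{(2)})<v$. Then E is open and supported at $x^{(3)}$, which has depth zero. ∎

### A.4 Bounding the Cost of Escalation

Let $M(y)=(\bar\gamma-g(y))/h$. In a round where $t(w)\ge1$, define
$$\mu(w)=\big(M(w\ominus t(w))-1\big)_+,\qquad \pi(w)=h^2\mu(w)^2\min\Big\{1,\frac{\mu(w)+1}{t(w)}\Big\}.$$
Put $\pi(w)=0$ when $t(w)=0$. We call $\pi(w)$ the *speed* of $w$.

**Lemma 7.** *For every $w$, the sum of $\pi(w)$ over the rounds that advance $w$ is at most $C\beta\Lambda^2$.*

*Proof.* Consider such a round with $t=t(w)\ge1$ and $\mu=\mu(w)>0$. Let $q$ be the largest power of two not exceeding $\min\{t,\max\{1,\mu/2\}\}$, and let $r=q\lceil t/q\rceil<2t$. The round pulls $z=w\ominus r$, and $M(z)\ge\mu+1$.

If $\mathsf c(z)\ge16\beta/(h\mu)^2$, then (3) gives
$$\bar g(z)\le\bar\gamma-h(\mu+1)+h\mu/2\le\bar\gamma-hq.$$
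So $w\ominus(r-q)$ is cleared, which contradicts $0\le r-q<t$. Hence $\mathsf c(z)<16\beta/(h\mu)^2$.

Now fix $(q,r)$, and let $\mu_0$ be the smallest $\mu$ among the rounds with this pair. Each of these rounds pulls $z$, and $h\mu_0\le1$, so there are at most $17\beta/(h\mu_0)^2$ of them. Their depths differ by at most $q-1\le\mu_0/2$, so (1) gives $\mu\le3\mu_0/2$ in each. The sum of $h^2\mu^2$ over them is therefore at most $39\beta$.

Finally, $\mu+1\le3\max\{1,\mu/2\}$ implies $\min\{1,(\mu+1)/t\}\le6q/t\le12q/r$. There are at most $\Lambda$ choices of $q$, and $r/q$ is an integer in $[1,n]$. The total is at most $39\cdot12\,\beta\Lambda\sum_{j\le n}1/j\le C\beta\Lambda^2$. ∎

Call a round *$\theta$-escalating* if it advances all upper hubs of some uncleared dose $z$ with the following property: $W(B)\ge\theta$ for every barrier $B$ containing a dose $b\le z$.

**Lemma 8.** *At most $C\beta Q^2\Lambda^3T/\theta$ rounds are $\theta$-escalating.*

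*Proof.* Fix such a round and its dose $z$. Draw $U$ uniformly from $[1/16,1/8]$ and set
$$b_w=w\ominus\lfloor Ut(w)\rfloor,\qquad B=\{b_w:w\in H^\uparrow(z)\}.$$
Each $b_w$ is uncleared, so $B$ is a barrier. It contains $b_z\le z$. Hence
$$\theta\le\sum_yN(y)\sum_{w\in H^\uparrow(z)}e(y,w),\qquad e(y,w):=\mathbb E_U\big[\psi_{b_w}(y)\mathbf 1\{y\in O(B)\}\big].\tag{4}$$
We show that whenever $e(y,w)>0$,
$$e(y,w)\le C\pi(w')\quad\text{for some }w'\in H^\uparrow(z)\cap K(y,M(y)).\tag{5}$$

Write $M=M(y)$, $t=t(w)$, $a=\rho(y,w)$, $\Delta=M-a$ and $j=\lfloor Ut\rfloor$. Let $F$ be the event that the integrand defining $e(y,w)$ is positive. On $F$,
$$a-M<j\le a-1,\qquad\psi_{b_w}(y)=h^2(\Delta+j)^2.\tag{6}$$
In particular, $\Delta>-t/8$.

Lemma 3 gives $w'\in H^\uparrow(w)\cap K(y,M)$ with
$$\Delta':=M-\rho(y,w')\ge\min\{\Delta/2,2\Delta\}>-t/4.$$
By Lemma 2(c), $w'\in H^\uparrow(z)$. Put $t'=t(w')\ge t$ and $\mu'=\mu(w')$. By (1),
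$$\mu'+1\ge M-\rho(y,w'\ominus t')=\min\{M,\ \Delta'+t'\}.\tag{7}$$

*Size of the integrand.* On $F$ we have $0<\Delta+j\le M-1$. If $\Delta>0$, then $\Delta\le2\Delta'$ and $j\le t-1$, so $\Delta+j\le2(\Delta'+t'-1)$. If $\Delta\le0$, then $j\ge1$ and so $t\ge8$. In that case $\Delta+j\le t/8\le3t/4-1\le\Delta'+t'-1$. In both cases (7) gives $\Delta+j\le2\mu'$, so the integrand is at most $4h^2\mu'^2$.

*Probability of $F$.* We claim that $\mathbb P[F]\le320(\mu'+1)/t'$. If $\Delta'+t'\le M$, then (7) gives $\mu'+1\ge3t'/4$, and the claim is trivial. Otherwise $\mu'+1\ge M$.

On $F$ we also have $y\not\ge b_{w'}$, which means $\lfloor Ut'\rfloor<\rho(y,w')$. The right side is an integer, so
$$t'/16\le Ut'<\rho(y,w')<M+t/4.$$
Thus $t'\le20\max\{M,t\}$. By (6), $j$ takes fewer than $M$ values on $F$, and each value has probability at most $16/t$. Therefore
$$\mathbb P[F]\le\min\Big\{1,\frac{16M}t\Big\}\le\frac{16M}{\max\{M,t\}}\le\frac{320M}{t'}.$$
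This proves the claim, and (5) follows.

All upper hubs of $z$ are advanced in this round, so (4) and (5) give
$$\theta\le CQ\sum_yN(y)\sum_{w'\in K(y,M(y))}\pi(w')\,\mathbf 1\{w'\text{ is advanced}\}.$$
The sets $K(y,M(y))$ do not depend on the round, and each has at most $4\Lambda Q$ elements. Sum over the $\theta$-escalating rounds and apply Lemma 7. ∎

### A.5 Sample Complexity of SafeHub

*Proof of Theorem 2.* Lemma 1 gives safety and correctness. To bound $R$, assign to each round a dose $x$ and a claim as in Lemma 6. We fix one of the four claim types and count its rounds. Type E does not occur when $v=-1$, so all gaps below are at most $1$.

**Passing to a hub.** Let $H=H^\uparrow$ for I and T, and $H=H^\downarrow$ for E and X. Let $K_y$ be the set from the corresponding version of Lemma 3, with
$$M=0\text{ for I and E},\qquad M=\frac{\gamma-g(y)}h\text{ for T},\qquad M=\frac{g(y)-\gamma}h\text{ for X}.$$
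Put $\widetilde\phi_w(y)=\phi_w(y)\mathbf 1\{w\in K_y\}$. Then
$$\phi_x\le4\sum_{w\in H(x)}\widetilde\phi_w.$$
Indeed, suppose $\phi_x(y)>0$. For I and E we have $\Delta=0$ in Lemma 3, so the hub lies between $x$ and $y$ and $\phi_w(y)=\phi_x(y)$. For T and X we have $\Delta>0$, so $\phi_w(y)\ge\phi_x(y)/4$.

Let $\theta=1/(16Q)$, and call $w$ *heavy* if $J(\widetilde\phi_w)\ge\theta$. The claim at $x$ is supported, so by subadditivity some $w\in H(x)$ is heavy. Assign the round to this $w$.

Let $s_w^2=\max_{y\in\mathcal S(\nu)}\phi_w(y)$. For heavy $w$, the gap at $w$ is at least $s_w>0$, and for type X we also have $s_w\le\epsilon$. The empty barrier gives $\theta\le s_w^2\,N(\{y:w\in K_y\})$. Hence
$$\sum_{w\text{ heavy}}s_w^{-2}\le4\Lambda QT/\theta.\tag{8}$$

**Case 1: $t(w)=0$.** The round pulls $w$. If $\mathsf c(w)>4\beta/s_w^2$, then by (3) the claim is not open at $w$. By monotonicity of the envelopes it is then not open at $x$ either, a contradiction. So at most $5\beta/s_w^2$ rounds of this kind are assigned to $w$.

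**Case 2: $t(w)\ge1$ and the type is E or X.** Since $t(w)\le t(x)$, Lemma 6 forces type X and $t(w)=1$. The round pulls $z=w\ominus1$. We have
$$\bar g(z)\ge\bar g(w)-h>\gamma+\epsilon/2,\qquad \underline g(z)\le\underline g(x)\le\gamma.$$
By (3), $\mathsf c(z)<16\beta/\epsilon^2$. So at most $17\beta/s_w^2$ rounds of this kind are assigned to $w$.

**Case 3: $t(w)\ge1$ and the type is I or T.** Let $B$ be a barrier containing some $b\le w$. On $O(B)$ we have $\phi_w\le\psi_b$: for I the left side vanishes, and for T we use $\gamma\le\bar\gamma$ and $\rho(y,b)\le\rho(y,w)$. Thus $\theta\le J(\phi_w)\le2W(B)$. By Lemma 2(c), all upper hubs of $w$ are advanced. The round is therefore $(\theta/2)$-escalating.

**Obtaining the final bound.** By (8), Cases 1 and 2 account for at most $C\beta\Lambda Q^2T$ rounds. By Lemma 8, Case 3 accounts for at most $C\beta\Lambda^3Q^3T$ rounds. So
$$R\le C\Lambda^{3k+3}\,T\log(8|\mathcal X|R^2/\delta).$$
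Since $\Lambda^k\le|\mathcal X|$, solving this inequality gives $R\le C\Lambda^{3k+3}T\log(|\mathcal X|T/\delta)$. Each round takes at most $8Q\Lambda$ samples, and $T\le2T^*(\nu)$. ∎

## B Lower Bound Proofs

### B.1 Proof of Theorem 1

We may take $m$ to be an integer. Let $N_0(A)$ be the expected number of pulls in $A$ among the first $m$ pulls under $\nu$. Its total mass is at most $m$.

Fix an alternative $\lambda$ and an instance $\kappa$. End the run when the algorithm returns, when it requests an $(m+1)$st sample, or when it requests a dose outside $\mathcal S(\kappa)$. The final request is recorded but not served. Let $F_\kappa$ be the event that the run ends with a request outside $\mathcal S(\kappa)$, and $F_\lambda$ the event that it ends by returning $o^*$. Definition 1 gives
$$\mathbb P_\kappa[F_\kappa]\le\delta,\qquad\mathbb P_\lambda[F_\lambda]\le\delta,\qquad\mathbb P_\nu[F_\kappa]+\mathbb P_\nu[F_\lambda]\ge\tfrac12-\delta\ge\tfrac25.$$

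By the chain rule, the relative entropy between the laws of this run under $\nu$ and $\lambda$ is at most $\frac12\int_{\mathcal S(\kappa)}D_\lambda\,dN_0$. The same holds with $\kappa$ in place of $\lambda$. Data processing and joint convexity of the binary relative entropy $\mathrm{kl}$ yield
$$\frac12\int_{\mathcal S(\kappa)}(D_\lambda+D_\kappa)\,dN_0\ \ge\ \mathrm{kl}(\mathbb P_\nu[F_\lambda],\mathbb P_\lambda[F_\lambda])+\mathrm{kl}(\mathbb P_\nu[F_\kappa],\mathbb P_\kappa[F_\kappa])\ \ge\ 2\,\mathrm{kl}(\tfrac15,\delta).$$
So $N_0/(4\,\mathrm{kl}(\frac15,\delta))$ is feasible. Since $\mathrm{kl}(\frac15,\delta)\ge c_0\log(1/\delta)$ for $\delta\le1/10$, the first statement follows. Markov's inequality gives the second. ∎

### B.2 Proof of Theorem 3

Implied constants here may depend on $k$ and $\delta$. Let $r=\lfloor k/2\rfloor$ and $n=2^\ell$.

**A random family of boxes.** A *dyadic box* in $G=\{0,\dots,n-1\}^r$ is a product of intervals of the form $\{i2^e,\dots,(i+1)2^e-1\}$. Each point lies in exactly $S=\binom{\ell+r-1}{r-1}$ dyadic boxes with $n$ points, and there are $Sn^{r-1}$ such boxes. *Plant* each of them independently with probability $p=2r\ell/S=\Theta(\ell^{2-r})$. For large $n$ we have $1/n\le p\le1$.

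Call the family *good* if it covers $G$ and has at most $8r\ell n^{r-1}$ boxes. The first condition fails with probability at most $n^re^{-2r\ell}\le1/4$. The second fails with probability at most $1/4$, by Markov's inequality. So the family is good with probability at least $1/2$.

**The instance.** Write the first $2r$ coordinates of a dose $x$ in regimen 1 as $(a_1,b_1,\dots,a_r,b_r)$. Let
$$\mathrm{box}(x)=\{u\in G:\ n-1-b_j\le u_j\le a_j\text{ for all }j\}.$$
Set $g(x)=\gamma-h/2$ if $a_j+b_j\le n-1$ for all $j$, and $g(x)=\gamma+h/2$ otherwise. Set $f(x)=0$ if $\mathrm{box}(x)$ has at most $pn$ points or lies in a planted box, and $f(x)=1$ otherwise.

In regimen 2, let $f=1/2$ everywhere. Let $g=\gamma-h/2$ at the origin and $g=\gamma+h/2$ elsewhere.

Assumption 1 holds. A tolerable dose in regimen 1 has at most one point in its box, so its efficacy is zero. The origin of regimen 2 is therefore best.

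**A fast algorithm for a given good family.** Algorithm $\mathcal A'$ checks the following doses in order:

1. the main diagonal of each regimen, from the origin upward;
2. the unit vectors of regimen 2;
3. the doses of regimen 1 with $a_j+b_j=n$ for one $j$ and all other coordinates zero;
4. for each planted box, the largest dose having that box.

It pulls each of them $C\log(|\mathcal X|/\delta)$ times, so that all estimates are accurate to $h/8$ with probability at least $1-\delta/2$. As soon as an estimate differs from the value specified above by more than $h/8$, it switches to SafeHub at confidence $\delta/2$.

Consider any instance, and suppose the estimates are accurate. At a dose that passes its check, the true values are within $h/4$ of the specified ones. The next diagonal dose then has toxicity at most $\gamma+7h/4<\bar\gamma$. Once the diagonals pass, all doses are playable.

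If every check passes, item 2 shows that only the origin is tolerable in regimen 2. Item 3 shows that each tolerable dose of regimen 1 has $a_j+b_j\le n-1$ for all $j$. Such a dose lies below the item 4 dose of any planted box containing $(a_1,\dots,a_r)$, so its efficacy is at most $h/4$. The algorithm then correctly returns the origin of regimen 2.

Thus $\mathcal A'$ is $\delta$-PAC safe. On the specified instance it stops within $m=O(n^{r-1}\ell^2)$ samples with probability at least $1-\delta$. We use the same $m$ for all good families.

**No algorithm is fast for all good families.** Suppose $\mathcal A$ stops within $m'$ samples with probability at least $1/2$ for every good family. Say that a pull of $x$ in regimen 1 *covers* $u\in G$ if $f(x)=0$ and $u\in\mathrm{box}(x)$.

Setting $f=1$ at all doses whose box contains $u$ gives an alternative, because a dose with box $\{u\}$ is tolerable. Runs on the two instances agree until $u$ is covered. So for a good family, each $u$ is covered in the first $m'$ pulls with probability at least $1/2-2\delta\ge1/4$. Averaged over all families, the expected number of covered points is at least $n^r/8$.

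A box with more than $pn$ points lies in at most $A=(1+\log_2(1/p))^r$ dyadic boxes with $n$ points. This is because each side can grow by a factor of less than $1/p$, and a containing dyadic interval is determined by its length. Whenever such a box is pulled, reveal which of these dyadic boxes are planted. This determines the mean of the observation. Each newly revealed box is planted with probability $p$, independently of the past, so at most $pAm'$ planted boxes are revealed in expectation.

Every covered point lies in a revealed planted box or in a pulled box with at most $pn$ points. Therefore $n^r/8\le pn(1+A)m'$, which gives
$$\frac{m'}m=\Omega\Big(\frac{\ell^{r-4}}{(\log\ell)^r}\Big).$$
For large $n$ this exceeds $\ell^{r-5}$. ∎

### B.3 Proof of Proposition 1

Keep regimen 2 as above. In regimen 1, let $(f,g)=(0,\gamma-h/2)$ when $\|x\|_1\le n-1$, and $(f,g)=(1,\gamma+h/2)$ otherwise. Regimen 2 is best in this instance, which we call $\nu_0$.

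There are $S'=\binom{n+k-2}{k-1}$ doses in regimen 1 with $\|x\|_1=n-1$. Under $\nu_0$, one of them, $x^\circ$, appears among the first $\lfloor S'/4\rfloor$ pulls of $\mathcal A$ with probability at most $1/4$. Raise $f(x^\circ)$ to $1$ to obtain an instance $\nu$ in which regimen 1 is best. The two runs agree until $x^\circ$ is pulled, so
$$\mathbb P_\nu[\tau\le S'/4]\le\tfrac14+2\delta<\tfrac12.$$
On the other hand, checking the two diagonals and $x^\circ$ as in Section B.2 proves that regimen 1 is best, using $O(n\log n)$ samples. If a check fails, run SafeHub with single doses as options and return the regimen of its answer. ∎

## C Continuous Doses Proof

Write $\omega_i(a)=\bar\gamma-g_i(a)$. In any certificate, $\omega_i\ge\epsilon/2$ on $[0,a_i]$. If $a_i>0$, then also $\omega_i\ge\eta_i$ there.

### C.1 Lower Bound in Theorem 4

By Theorem 1, it suffices to turn a feasible $N$ into a certificate whose cost is at most $C\log(2/\epsilon)$ times the mass of $N$. Let $N_i$ be its restriction to drug $i$, with mass $T_i$. Replacing $f_i$ by $1$ for some $i\ne i^*$, or $f_{i^*}$ by $0$, gives an alternative. Hence every $T_i\ge1$. Set $\eta_i=(16T_i)^{-1/2}$.

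**Barriers.** Let
$$W_i(b)=\int_{[0,b)}\big(\omega_i(y)-(b-y)\big)_+^2\,dN_i(y).$$
This is at most $N_i([b-1,b))$, so it tends to zero as $b\to\infty$. We can therefore choose $b_i>\epsilon$ with $W_i(b_i)<1/8$ and $W_i\ge1/8$ on $(\epsilon,b_i-\epsilon)$. Let $O_i$ be the set of playable doses in $[0,b_i)$.

Suppose an alternative $\lambda$ changes only the drugs in a set $I$ with $|I|\le2$. Let $\kappa$ replace $g_i(a)$ by $\max\{g_i(a),\bar\gamma+\zeta-(b_i-a)_+\}$ for $i\in I$. Applying (2) and letting $\zeta\to0$ gives
$$\sum_{i\in I}\int_{O_i}D_\lambda\,dN_i>\frac34.\tag{9}$$

**Choosing the doses.** Let $i\ne i^*$, and suppose $g_i\le\gamma+2\eta_i$ on $O_i$. Replace $g_i$ by $\min\{g_i,\gamma\}$, and set $f_i=1$ on $[b_i,\infty)$. This is an alternative for which the left side of (9) is at most $1/4$, a contradiction. So some playable dose below $b_i$ has toxicity above $\gamma+2\eta_i$. It follows that $\eta_i<\epsilon/2$ and that some $a_i<b_i$ has $g_i(a_i)=\gamma+\eta_i$.

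Use the subscript $*$ for drug $i^*$. Let $a_*$ be the largest dose in $[0,b_*]$ with $g_*(a_*)\le\gamma-\eta_*$, or $0$ if there is none. Put $v=f_*(a_*)-\eta_*$.

For $i\ne i^*$, form an instance $\lambda$ by the replacements
$$f_i\to\min\{f_i+\eta_i,1\},\qquad g_i\to(g_i-\eta_i)_+,$$
$$f_*\to\big(\min\{f_*,f_*(b_*)\}-\eta_*\big)_+,\qquad g_*(a)\to\min\{g_*(a)+2\eta_*,\ \gamma+a,\ 1\}.$$
The left side of (9) is at most $2/16+5/16$, so $\lambda$ is not an alternative.

Under $\lambda$, drug $i$ has value at least $\min\{f_i(a_i)+\eta_i,1\}$. Drug $i^*$ has value at most $v_+$, because either $a_*=b_*$ or all doses above $a_*$ have become toxic. Since $i^*$ is still best, $f_i(a_i)+\eta_i<v$. We have constructed a certificate.

**Its cost.** We have $\eta_i^{-2}=16T_i$. For $y<b\le a_i$, the quantity $u=\omega_i(y)-(b-y)$ satisfies $u\le1$ and $\omega_i(b)\ge\max\{u,\epsilon/2\}$. By Fubini's theorem,
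$$\frac18\int_{(\epsilon,\,a_i-\epsilon)}\frac{db}{\omega_i(b)^3}\le\int_0^{a_i}\frac{W_i(b)}{\omega_i(b)^3}\,db\le T_i\int_0^1\frac{u^2\,du}{\max\{u,\epsilon/2\}^3}=T_i\Big(\frac13+\log\frac2\epsilon\Big).$$
The rest of $[0,a_i]$ has length at most $2\epsilon$. If $a_i>0$, it contributes at most $2\epsilon\,\omega_i(a_i)^{-3}\le4\eta_i^{-2}$ to the integral. Summing over $i$ completes the proof. ∎

### C.2 Upper Bound in Theorem 4

Proceed in phases $p$, starting from the least integer with $2^{-p}\le\epsilon/4$. In phase $p$, run SafeHub afresh at confidence $\delta/p^2$ for at most $2^{p-1}$ rounds. Use the grid $\{0,h,\dots,(n-1)h\}$ with $h=2^{-p}$ and $n=4^p$, and take the drugs as options. Return the first answer obtained.

With probability at least $1-\delta$, the event $\mathcal E$ holds in every phase. Assume this. Then all pulled doses are playable.

**Correctness.** The largest cleared dose starts below $1$ and grows by less than $1$ per round. So the top grid dose is never cleared, and it has $\bar f=1$.

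Suppose a drug is returned. For any other drug $i$, let $a$ be its largest listed grid dose. Then $\bar f(a)<\underline f(x^{(3)})\le1$. So $a$ is not the top dose, and $\underline g(a+h)>\gamma$.

On $\mathcal E$, each recorded lower endpoint lies below its true mean by at least $\frac12\sqrt{\beta(s)/s}\ge h$, since $s\le2^p$. Thus $g_i(a+h)>\gamma+h$, and so $g_i(a)>\gamma$. The value of drug $i$ is therefore at most $f_i(a)$, which is less than the efficacy of the tolerable dose $x^{(3)}$. The answer is correct in the continuous setting.

**Termination.** Write $\mathcal H=\mathcal H(\nu)$, and note that $\mathcal H\ge\max\{d,4/\epsilon^2\}$. Fix a certificate of cost at most $2\mathcal H$, and suppose $2^p\ge8\mathcal H$. Then $h\le\eta_i/2$, and each $a_i\le2\mathcal H$ lies within the range of the grid. Round $a_i$ to a grid dose $a_i'$, downward for $i\ne i^*$ and upward for $i^*$.

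For each drug, build a ladder by
$$z_0=0,\qquad z_{j+1}=\min\big\{a_i',\ z_j+h\lfloor\omega_i(z_j)/(2h)\rfloor\big\}.$$
Put mass $4/\omega_i(z_j)^2$ on each rung $z_j<a_i'$, and mass $4/\eta_i^2$ on $a_i'$. We check that this measure is feasible for the grid instance.

- Suppose some $a_i'$ is unplayable under $\kappa$. Let $z_{j+1}$ be the first unplayable rung of its ladder. Then $z_j\in\mathcal S(\kappa)$ and $g_\kappa(z_j)>\bar\gamma-\omega_i(z_j)/2$. So $D_\kappa(z_j)\ge\omega_i(z_j)^2/4$, and (2) holds.
- Suppose all $a_i'$ lie in $\mathcal S(\kappa)$. If $D_\lambda(a_i')<\eta_i^2/4$ for every $i$, then under $\lambda$ drug $i^*$ has value above $v$ and every other drug has value below $v$. So every alternative violates one of these inequalities, and (2) holds.

Every rung below $a_i'$ is at most $a_i$, so it has $\omega_i(z_j)\ge\epsilon/2\ge2h$. Each step except the last therefore has length at least $\omega_i(z_j)/4$, and for such a step
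$$\omega_i(z_j)^{-2}\le4\int_{z_j}^{z_{j+1}}\omega_i(a)^{-3}\,da.$$
The last rung below $a_i'$ has mass at most $4/\eta_i^2$. So the grid instance has $T^*\le C\mathcal H$.

By Theorem 2, phase $p$ returns once $2^p\ge Cp^9\,\mathcal H\log(\mathcal H/\delta)$. Phases up to $p$ use at most $Cp^22^p$ samples in total, which gives the stated bound. ∎

### C.3 Proof of Corollary 2

Since $g_i$ is 1-Lipschitz, $L\ge1$. Let $\Delta=\min_{i\ne i^*}\Delta_i$, and let $v$ be the value of $i^*$ minus $\Delta/2$.

For $i\ne i^*$, take $\eta_i=\min\{\epsilon/2,\Delta_i/(4L)\}$ and choose $a_i$ with $g_i(a_i)=\gamma+\eta_i$. For $i=i^*$, take $\eta_i=\Delta/(4L)$ and choose $a_i$ with $g_i(a_i)=\gamma-\eta_i$, or $a_i=0$ if there is no such dose.

Each $a_i$ is within $L\eta_i$ of $g_i^{-1}(\gamma)$, so $f_i(a_i)$ is within $L\eta_i$ of the value of drug $i$. These choices therefore form a certificate. Each of its integrals is at most $L\int_{\epsilon/2}^\infty u^{-3}\,du=2L/\epsilon^2$, and summing the costs gives the result. ∎
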